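# The Value of Sample Queries for KD-tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

How much faster can a KD-tree be made by showing its builder a sample of the queries? We compare a tree built from $n$ database points and $m$ sample queries with the best KD-tree for the query distribution. In every fixed dimension $D$, the smallest ratio of expected search times that any learner can guarantee is $(n/(m+1))^{1-1/\lceil D/2\rceil}$, up to subpolynomial factors. In the plane, sample queries are therefore nearly worthless: one tree, built without them, is within a polylogarithmic factor of optimal on every query. From dimension three on, nearly $n$ samples are needed to approach the optimum. The upper bounds rest on a new splitting rule, which also lowers the worst-case cost of exact $\ell_\infty$ search in a KD-tree from $O(n^{1-1/D})$ to $n^{1-1/\lceil D/2\rceil+o(1)}$. No splitting rule achieves a smaller exponent.

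## 1 Introduction

Cayton and Dasgupta [1] proposed fitting a nearest neighbor (NN) data structure to sample queries. Their first illustration is planar: the database is a ring, and the queries cluster at its center. The median-split KD-tree searches most of the ring, while the learned tree searches little of it.

Two things changed in that comparison. The learned tree saw the queries, and it was also free to abandon median splits. A better splitting rule might have achieved the same gain without seeing any queries. To separate the two effects, we ask:

> How close to the best KD-tree for an unknown query distribution can one get with $m$ sample queries, and in particular with none?

We determine the answer in every fixed dimension, for the pruning test used in [1]. The ratio to the best tree is polylogarithmic for $D\le2$. It is about $\sqrt{n/m}$ for $D=3,4$, about $(n/m)^{2/3}$ for $D=5,6$, and so on.

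Most of the work goes into the case $m=0$. We build a single tree that competes, on each query, with the best tree for that query. Odd dimensions need only a simple schedule of median splits. Even dimensions need a further idea, which is to split several axes together at positions dictated by the empty quadrants of the data. We also give partial results for the stronger test that prunes with a Euclidean ball.

## 2 Related work

Splitting rules trained on queries were introduced by Maneewongvatana and Mount [3]. Cayton and Dasgupta [1] added a generalization theory. Their bound for trees of depth $\eta$ is additive, and is informative only once $m$ exceeds $2^\eta$.

The closest guarantee to ours is due to Fotakis, Kalavas and Psarros [4]. From $\tilde O(n)$ sample ranges, they build a partition tree whose expected number of visited nodes is within $O(\log n)$ of optimal. Its nodes are arbitrary subsets of the data, whereas ours must be cut out by axis-parallel splits. Like them, we use relative deviation bounds, but we treat all sample sizes and prove matching lower bounds. Khanna, Padaki and Waingarten [5] study the computational problem of learning halfspace trees in high dimension. The idea of placing a learned tree above a worst-case structure appears in odds-on trees [6].

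Analyses of exact KD-tree search usually assume random data [2, 7]. For arbitrary data, the classical bound is that the boundary of a box meets $O(n^{1-1/D})$ cells [8]. Splitting the longest side gives polylogarithmic bounds for *approximate* search [9]. We use that device, together with the observation of Overmars and Yap [10] that a box acts as a slab in any cell avoiding its codimension-two faces. The grid and the counting argument in our lower bound are adapted from the box-tree lower bounds of Agarwal et al. [11].

The quantity $\lceil D/2\rceil$ is familiar from NN search with simplicial partitions [12] and from the complexity of a union of cubes [13]. Neither result produces a KD-tree. Our lower bounds concern KD-trees only. Range trees, for example, answer $\ell_\infty$ queries in polylogarithmic time using slightly superlinear space [14].

## 3 Learning framework

The dimension $D$ is fixed, and constants may depend on it. The database $X\subset\mathbb R^D$ has $n$ points, no two of which agree in any coordinate. Distances are Euclidean, though the proofs in Section 5 work for every $\ell_p$ norm.

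The root of a KD-tree has cell $\mathbb R^D$. An internal node splits its cell $C$ into $C\cap\{x_i\le s\}$ and $C\cap\{x_i\ge s\}$, along a hyperplane that meets $C$. Each database point is stored in one leaf whose cell contains it. Leaves may be empty. For a nonempty set $Z$, call a node *visited* if its cell meets $Z$, and define

$$\mathrm{time}_T(Z)\equiv\#\{\text{visited nodes}\}+\#\{\text{points stored in visited leaves}\}.$$

We charge for nodes because otherwise it would be optimal to wrap every point in a cell of its own.

In [1], a query $q$ pays for both sides of a split when it lies within $d(q,X)$ of the splitting hyperplane. Accordingly, we set $\mathrm{time}_T(q)\equiv\mathrm{time}_T(Z_q)$, where $Z_q$ is the closed cube with center $q$ and half-side $d(q,X)$. Priority search [15], ordered by $\ell_\infty$ distance to the cell, visits exactly these nodes. Depth-first search may visit more. Our lower bound holds for both orders, while our upper bounds are for priority search.

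We will use two elementary facts.

- **(F1)** Every tree has $\mathrm{time}_T(Z)\ge1+|Z\cap X|$.
- **(F2)** Subdividing leaves until each holds at most one point multiplies the time by at most 3, since a leaf with $t\ge2$ points becomes $2t-1$ nodes.

A learner receives $X$ and $m$ iid queries from a distribution $\mathcal D$, and returns a KD-tree $\hat T$. It may be randomized. We study

$$\rho(n,m)\equiv\inf_{\text{learners}}\ \sup_{X,\mathcal D}\ \frac{\mathbb E\,\mathrm{time}_{\hat T}(q)}{\mathrm{OPT}},\qquad \mathrm{OPT}\equiv\inf_T\mathbb E_{q\sim\mathcal D}\,\mathrm{time}_T(q).$$

The numerator averages over the sample, the learner's randomness, and a fresh query. Throughout,

$$K=\lceil D/2\rceil,\qquad \alpha=1-1/K.$$

**Theorem 1.** *Let $0\le m\le n$ and $\nu=n/(m+1)$. For every $\epsilon>0$,*

$$\Omega\!\left(\frac{\nu^\alpha}{\log(m+2)}\right)\ \le\ \rho(n,m)\ \le\ O_\epsilon\!\left(\big(\nu\log(m+2)\big)^{\alpha+\epsilon}\right).$$

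*If $D=2$ or $D$ is odd, then also $\rho(n,m)\le\nu^\alpha\log^{O(1)}n$. A polynomial-time learner attains the upper bounds.*

This follows from Theorems 5, 7 and 8 below.

## 4 Learning algorithms

We describe two algorithms. The first ignores the queries. The second learns the top of a tree and calls the first on each of its leaves.

### 4.1 Without sample queries

A *piece* is a product of intervals, each end of which may be open or closed. To *cut* a piece $V$ at $x_i=s$ is to replace it by $V\cap\{x_i<s\}$ and $V\cap\{x_i>s\}$. If the hyperplane misses $V$, no split is needed. Otherwise we split twice at $s$, creating a flat leaf between the two sides. This leaf stores the data point on the hyperplane, if there is one. A cut through the median point therefore leaves at most half the points on each side. Pieces without points become leaves.

To *trim* a cell is to shrink it to the bounding box of its points, using $2D$ splits that remove empty leaves.

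**procedure** BUILD($P$)
1. Trim the current cell to the bounding box of $P$. Call the result a *block*.
2. Let $\ell$ be the axis of a longest side of the block.
3. Divide the block into pieces by one *round* of cuts.
4. For each piece $V$ that holds points, call BUILD($P\cap V$).

The blocks form a tree of their own. It remains to specify the rounds.

**The simple round.** We use this round when $D=2$ or $D$ is odd. For $D=2$, make one median cut along $\ell$. Otherwise make $D+1$ stages of median cuts, each applied to all current pieces. Two stages use $\ell$, and one stage uses each other axis.

**The refined round.** We use this round for even $D\ge4$. A *type* $e$ consists of two distinct axes $i,j$, with respective signs $\sigma,\tau\in\{\pm1\}$. There are fewer than $2D^2$ types. Define

$$Y_e=\{y:\text{no }p\in P\text{ has }\sigma p_i\le\sigma y_i\text{ and }\tau p_j\le\tau y_j\}.$$

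Here $P$ is the point set of the whole block, and it stays fixed during the round. Type $e$ is *active* in a piece that meets $Y_e$. Passing to a smaller piece can only remove active types.

We view each type as an edge between its two axes. The following procedure takes a set $G$ of axes and a spanning tree of $G$ whose edges are types.

**procedure** HALVE($V,G$)
1. Root the spanning tree at any axis $i_0$. Let $y_{i_0}$ be the coordinate of a median point of $P\cap V$ along $i_0$.
2. Proceed away from the root. For an edge from $i$ to $j$ with signs $\sigma,\tau$, define $y_j$ by
$$\tau y_j=\min\{\tau p_j:p\in P,\ \sigma p_i\le\sigma y_i\},\qquad\min\emptyset=+\infty .$$
3. For each $i\in G$ in turn, starting with $i_0$, cut all current parts of $V$ at $x_i=y_i$.

When $G$ is a single axis, this is a median cut.

A *step* on a piece $V$ begins by forming the graph of types active in $V$. A component is a *group* if it has at least two axes or contains $\ell$. The remaining axes are *free*. Fix a spanning tree of active types for each group. The step then runs $2K$ stages, each applying HALVE to all current pieces that hold points:

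- two stages for each group;
- one stage for each free axis but one;
- median cuts along $\ell$ for any stages left over.

This schedule fits. With $\gamma$ groups and $f$ free axes, we have $2\gamma-1+f\le D$. If $f\ge1$, then $2\gamma+f-1\le D\le2K$. If $f=0$, then $\gamma\le K$.

The refined round consists of $L$ successive steps, each applied to all current pieces that hold points. We take $L=\lceil\sqrt{\log n\log\log n}\,\rceil$, where $n\ge4$ bounds the size of the initial input to BUILD.

### 4.2 With sample queries

For a box $C$, let $\pi(C)$ be the probability that $Z_q$ meets $C$. Let $\hat\pi(C)$ be the corresponding fraction of the sample. Put

$$\lambda=\frac{8D\ln(2m+1)+4\ln(8m^2)}{m},\qquad s=\lceil\lambda n\rceil .$$

**procedure** LEARN($X,q_1,\dots,q_m$)
1. If $m=0$ or $\lambda\ge1$, return BUILD($X$).
2. Among KD-trees $U$ with at most $s$ points per leaf, find $\hat U$ minimizing $\hat\Phi(U)\equiv\sum_C(\hat\pi(C)+\lambda)$. The sum runs over the cells of all nodes.
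3. Run BUILD in each nonempty leaf of $\hat U$.

Step 2 takes $(n+m)^{O(D)}$ time by dynamic programming. A split value matters only through its position among the $O(n+m)$ coordinates of data points and of faces of sample cubes. A subproblem is a box, together with a choice of which of the at most $2D$ data points on its boundary it holds.

## 5 Generalization theory

### 5.1 One tree for all queries

A *flat* is a set obtained by fixing the values of some coordinates. No tree has few cells meeting every flat, but only certain flats matter for cubes.

**Definition 2.** *A flat is* critical *for a block with points $P$ and longest axis $\ell$ if one of the following holds:*

*(a) it fixes $\ell$;*

*(b) it fixes at least three axes;*

*(c) it has the form $\{x_i=a,\ x_j=a'\}$, and some quadrant $\{\sigma x_i\le\sigma a,\ \tau x_j\le\tau a'\}$ contains no point of $P$.*

**Lemma 3.** *A round, including the trimming of its pieces, creates at most $S$ nodes. Each child block has at most $|P|/H$ points, and each critical flat meets at most $M$ child blocks. The parameters are as follows, where $b=O(1)$.*

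| round | $S$ | $H$ | $M$ |
|---|---|---|---|
| simple, $D=2$ | $O(1)$ | $2$ | $1$ |
| simple, $D\ne2$ | $O(1)$ | $2^{D+1}$ | $2^{D-1}$ |
| refined | $2^{O(L)}$ | $4^{KL}$ | $(1+bL)^{2D^2}\,4^{(K-1)L}$ |

*For the simple round, the bound $M$ also holds for every flat that fixes two axes.*

*Proof.* Each stage makes $O(1)$ cuts per piece and at least halves the number of points in a piece. This gives $S$ and $H$. Every child block lies inside a final piece, so to bound $M$ it suffices to count final pieces that hold points.

A flat that fixes an axis meets at most one side of a cut along that axis. Every critical flat fixes $\ell$ or two axes. In the simple round, such a flat is therefore confined to one side in at least two of the $D+1$ stages. For $D=2$ it is confined to one side in the only stage. This proves the first two rows.

Now consider a call to HALVE. Its pieces are indexed by the signs of $x_i-y_i$ for $i\in G$. Take a tree edge $e$ from $i$ to $j$, with signs $\sigma,\tau$.

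- A piece on which $\sigma x_i<\sigma y_i$ and $\tau x_j<\tau y_j$ holds no points, by the definition of $y_j$.
- A piece on which $\sigma x_i>\sigma y_i$ and $\tau x_j>\tau y_j$ misses $Y_e$. Indeed, if the piece is nonempty, the minimum defining $y_j$ is attained by some $p\in P$. This $p$ excludes every $x$ in the piece from $Y_e$.

So if a piece holds points and keeps all the tree types active, then $\sigma(x_i-y_i)$ and $\tau(x_j-y_j)$ have opposite signs on every tree edge. The sign at the root then determines all the others. There are two such sign patterns, and they are opposite on every axis of $G$. Call their pieces *main*. A flat that fixes any axis of $G$ meets at most one main piece.

Next consider a step on $V$. Let $b=O(1)$ bound its number of outputs. Call an output main if it arose from a main piece at every stage. Any other output that holds points has strictly fewer active types than $V$.

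Let $F$ be a critical flat meeting $V$. We claim that $F$ fixes an axis in a group, or else fixes three free axes. This is clear in cases (a) and (b). In case (c), $F\subset Y_e$ for the type $e$ of the quadrant. Hence $e$ is active in $V$, and its axes belong to a group.

Either way, at least two of the $2K$ stages involve an axis fixed by $F$. Thus $F$ meets at most $4^{K-1}$ main outputs.

A sequence of $L$ nested outputs that hold points includes at most $2D^2$ that are not main. The number of final pieces that hold points and meet $F$ is therefore at most

$$\sum_{i\le2D^2}\binom Li b^i\,4^{(K-1)(L-i)}\le(1+bL)^{2D^2}4^{(K-1)L}.\qquad\square$$

Fix a closed axis-parallel cube $Z$, defined by $2D$ inequalities. An inequality is *live* in a block if it fails somewhere in the block. Call a block *awkward* if it meets $Z$ and the hyperplanes of one or more live inequalities intersect in a critical flat.

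Let $h=\lfloor\log_Hn\rfloor$. This bounds the depth of the tree of blocks.

**Lemma 4.** *A block that meets $Z$ is awkward if it has a side longer than that of $Z$, or if none of its points lies in $Z$. Moreover, the number of downward chains of awkward blocks starting at a given block is at most*

$$\Gamma\equiv(h+1)(1+Sh)^{2D}M^h .$$

*Proof.* If some side is longer than that of $Z$, then so is side $\ell$. An inequality on $\ell$ is then live, which gives case (a).

Otherwise each axis has at most one live inequality. Suppose $P\cap Z=\emptyset$. Then some inequality is live. It cannot be the only one: the block is the bounding box of $P$ and meets $Z$, so an extreme point of $P$ along that axis would lie in $Z$. If exactly two inequalities are live, their quadrant contains no point of $P$, which is case (c). Three or more give case (b).

For the count, note that the live set can only shrink down a chain, and does so at most $2D$ times. Suppose a child of an awkward block meets $Z$ and has the same live set as its parent. The child then meets every live hyperplane. Being a box, it also meets the parent's critical flat. There are at most $M$ such children, and at most $S$ children in all. The number of chains with $j\le h$ steps is therefore at most

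$$\sum_{i\le2D}\binom jiS^iM^{j-i}\le(1+Sh)^{2D}M^h.\qquad\square$$

**Theorem 5.** *Given a set $P$ of at most $n$ points, BUILD takes $n^{1+o(1)}$ time and returns a KD-tree $T$ with $O(n)$ nodes. For every axis-parallel cube $Z$,*

$$\mathrm{time}_T(Z)\le A(n)\,(1+|Z\cap P|),$$

*where $A$ is nondecreasing and*

$$A(n)=\begin{cases}n^\alpha\log^{O(1)}n&\text{if }D=2\text{ or }D\text{ is odd},\\ n^\alpha\,2^{O(\sqrt{\log n\log\log n})}&\text{otherwise.}\end{cases}$$

*Proof.* Let $t=|Z\cap P|$. At most $t(h+1)$ blocks have one of their points in $Z$. By Lemma 4, every other block meeting $Z$ ends an awkward chain that starts at the root or at a child of one of those blocks. Hence $O(S(h+1)\Gamma\,(t+1))$ blocks meet $Z$.

Apart from the first trimming, every visited node belongs to the round of such a block. Every leaf holds at most one point. We may thus take

$$A(n)=O\big((Sh+S)^{2D+2}M^h\big).$$

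For the simple round, $M^h\le n^{\log M/\log H}$, which equals $n^\alpha$ when $D=2$ or $D$ is odd. For the refined round, $M^h\le n^\alpha(1+bL)^{2D^2h}$ and $h=O(\log n/L)$. The choice of $L$ gives the stated bound.

Every median cut or call to HALVE places a point in a leaf, so there are $O(n)$ nodes. Medians, minima and tests of activity take time linear in the size of the block. The construction time is therefore $O(Sn(h+1))$. $\square$

By (F1), this tree is within a factor $A(n)$ of every other KD-tree on every query. In particular, $\rho(n,0)\le A(n)$.

### 5.2 The learned tree

We use the relative deviation inequalities of Vapnik and Chervonenkis [16, Theorem 5.1].

**Theorem 6.** *Suppose a class of events induces at most $\Delta$ subsets of any $2m$ points, and let $\xi=(\ln\Delta+\ln(4/\delta))/m$. Write $\pi$ for probability and $\hat\pi$ for frequency in $m$ iid draws. Each of the inequalities*

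$$\pi-\hat\pi\le2\sqrt{\pi\xi},\qquad\hat\pi-\pi\le2\sqrt{\hat\pi\xi}$$

*holds for all events in the class with probability at least $1-\delta$.*

We apply this to single cells, which avoids paying for the complexity of whole trees.

**Theorem 7.** *For $m\ge1$, the output $\hat T$ of LEARN satisfies $\mathbb E\,\mathrm{time}_{\hat T}(q)=O(A(s))\cdot\mathrm{OPT}$.*

*Proof.* If $\lambda\ge1$, then $s\ge n$ and Theorem 5 applies. So assume $\lambda<1$.

Whether $Z_q$ meets a box is decided by $2D$ threshold comparisons, so $\Delta\le(2m+1)^{2D}$. Take $\delta=1/(2m^2)$ in Theorem 6, and use $2\sqrt{a\xi}\le a/2+2\xi$. With probability at least $1-1/m^2$, all boxes satisfy

$$\pi\le2\hat\pi+\lambda\quad\text{and}\quad\hat\pi\le2\pi+\lambda.$$

Define $\Phi(U)=\sum_C(\pi(C)+\lambda)$. On this event, $\Phi$ and $\hat\Phi$ are within a factor 2 of each other for every tree.

We now exhibit a good candidate for step 2. By (F2), some tree $T^*$ has at most one point per leaf and expected time at most $6\,\mathrm{OPT}$. Call a node of $T^*$ *heavy* if $\pi(C)>\lambda$, and *light* otherwise. Keep only the heavy nodes and their children. A heavy node and its light children together contribute at most $6\pi(C)$ to $\Phi$. The total so far is at most $36\,\mathrm{OPT}$.

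Split the light leaves at medians until every leaf holds at most $s$ points. Each new leaf holds at least $s/2$ points, so we add at most $4n/s\le4/\lambda$ nodes. Each contributes at most $2\lambda$. The resulting tree has $\Phi\le44\,\mathrm{OPT}$. On the event above, it follows that $\Phi(\hat U)\le176\,\mathrm{OPT}$.

For every sample, comparison with the median-split tree gives $\hat\Phi(\hat U)=O(1/\lambda)$. So $\hat U$ always has $O(1/\lambda^2)=O(m^2)$ nodes. The exceptional event therefore adds only $O(1)$, and $\mathbb E\,\Phi(\hat U)=O(\mathrm{OPT})$.

Finally, apply Theorem 5 in each visited leaf of $\hat U$:

$$\mathbb E_q\,\mathrm{time}_{\hat T}(q)\le(1+A(s))\,\Phi(\hat U)+A(s)\,\mathbb E_q|Z_q\cap X|.$$

The last expectation is at most $\mathrm{OPT}$ by (F1). $\square$

Since $s=O(\nu\log(m+2))$, this proves the upper bounds in Theorem 1.

### 5.3 A matching lower bound

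**Theorem 8.** $\rho(n,m)=\Omega(\nu^\alpha/\log(m+2))$.

*Proof.* Let $r=\lfloor(\nu/4)^{1/K}\rfloor$. Since $\rho\ge1$, we may assume $K\ge2$ and $r\ge2$. Put $\Lambda=8Dr$, and let $W$ be sufficiently large in terms of $r$ and $D$. For $2\le j\le K$, write $(u_j,v_j)$ for coordinates $2j-2$ and $2j-1$.

*The database.* A *gadget* contains the grid points

$$x(g)=(\Lambda g_1;\ g_2,-g_2;\ \dots;\ g_K,-g_K),\qquad g\in\{1,\dots,r\}^K,$$

with a final zero if $D$ is even. It also contains two kinds of *anchors*:

- For $1\le a<r$, the anchor $z_{1,a}$ has first coordinate $\Lambda(a+\frac34)$.
- For $2\le j\le K$, the anchor $z_j$ has $(u_j,v_j)=(-W,-W)$.

Unspecified coordinates are zero, here and below. A gadget has at most $2r^K$ points.

Take $2(m+1)$ gadgets, spaced $10W$ apart along the first axis. Add points much farther along that axis to bring the total to $n$. Then move every point by less than $0.1$ so that no coordinates coincide.

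*The queries.* Each gadget has queries $q_{j,a}$ for $1\le j\le K$ and $1\le a<r$. We describe them in the gadget's own coordinates.

The query $q_{1,a}$ has first coordinate $\Lambda(a+\frac12)$. Its cube has half-side within $0.1$ of $\Lambda/4$, and contains no database point except $z_{1,a}$.

For $j\ge2$, the query $q_{j,a}$ has

$$(u_j,v_j)=(a+\tfrac12-w,\ -a-\tfrac12-w),$$

where $w\in[W/3,W]$ is chosen so that its distance to $z_j$ equals $w$. Such a $w$ exists by continuity, since this distance exceeds $w$ at $w=W/3$ and is less than $w$ at $w=W$. The cube of half-side $w$ about $q_{j,a}$ lies in the quadrant $u_j\le a+\frac12$, $v_j\le-a-\frac12$. Every point of the gadget other than $z_j$ has $(u_j,v_j)$ within $0.1$ of $(c,-c)$ for an integer $c$, and so lies outside this quadrant. Thus $z_j$ is the nearest neighbor, and is the only database point in the cube.

*Every tree is slow on average.* Suppose a cell contains $x(g)$ and $x(g')$, with $g_j\le a<g'_j$. We exhibit a point of the cell in the cube of $q_{j,a}$.

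- If $j=1$, replace the first coordinate of $x(g)$ by $\Lambda(a+\frac12)$. The result is within distance $\sqrt D(r+0.1)<\Lambda/4-0.1$ of the query.
- If $j\ge2$, replace coordinate $v_j$ of $x(g)$ by that of $x(g')$. The result lies in the quadrant above, and hence in the cube because $W$ is large.

So any cell containing two grid points of a gadget is visited by one of that gadget's queries. In a tree with at most one point per leaf, at least $r^K-1$ nodes have this property. By (F2), every tree $T$ satisfies, in every gadget,

$$\sum_{j,a}\mathrm{time}_T(q_{j,a})\ge\frac{r^K-1}{3}.\tag{1}$$

The average over the $K(r-1)$ queries is at least $r^{K-1}/(3K)$.

*The distribution.* Choose one query from each gadget, independently and uniformly. Let $\mathcal D$ be uniform on the chosen queries. The sample misses at least half of the gadgets. Given the sample and the learner's randomness, the queries of the missed gadgets are still uniform. Averaged over the choice of $\mathcal D$, the learner's expected time is therefore at least $r^{K-1}/(6K)$.

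A tree built for $\mathcal D$ can separate the gadgets by a balanced search on the first axis. It can then enclose each chosen cube in a slightly larger leaf, using $2D$ splits. Each query visits one path and examines one point. So $\mathrm{OPT}=O(\log(m+2))$ for every choice of $\mathcal D$, and some choice gives the claimed ratio. $\square$

In the last tree, each query shares a leaf with its nearest neighbor, so depth-first search is equally fast on it. This is why Theorem 8 holds for either search order.

For the $\ell_\infty$ distance, $Z_q$ contains at most $2D$ database points. Theorem 5 then bounds the time of *every* exact query by $n^{\alpha+o(1)}$. Inequality (1) shows that no splitting rule can guarantee $o(n^\alpha)$.

## 6 Pruning with balls

Many implementations follow [2] and visit a cell only if it meets the closed Euclidean ball $B_q$ of radius $d(q,X)$ about $q$. Let $\rho^\circ$ be the analogue of $\rho$ for $\mathrm{time}_T(B_q)$. A query may now be slow in every tree even though its ball contains just one point, so (F1) is no longer enough.

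**Theorem 9.**

*(i) If $D=2$ or $D$ is odd, then $\Omega(n^\alpha)\le\rho^\circ(n,0)\le n^\alpha\log^{O(1)}n$. For even $D\ge4$,*

$$\Omega(n^{1-2/D})\le\rho^\circ(n,0)\le n^{1-2/(D+1)}\log^{O(1)}n.$$

*(ii) If $D\ge4$ and $n^{1/\lfloor D/2\rfloor}\le m\le n$, then*

$$\Omega(n/m)\le\rho^\circ(n,m)\le O\big((n/m)\log(m+2)\big).$$

*Proof. Upper bound in (i).* Build $T$ with simple rounds, whatever the dimension. Fix a query, which we place at the origin. Fix any other tree $T'$, and let $\kappa=\mathrm{time}_{T'}(B_q)$. It suffices to show that $O(\kappa\Gamma)$ blocks of $T$ meet $B_q$.

The unvisited children of visited nodes of $T'$ give at most $\kappa$ *pruned cells*. These miss $B_q$, and they cover all the points that $T'$ does not examine.

Let $C$ be a block meeting $B_q$. Say that a pruned cell $E$ meeting $C$ *marks* axis $i$ if the interval $C_i$ contains an endpoint of the interval $E_i$. On an unmarked axis, $C_i\subset E_i$.

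At most $\kappa(h+1)$ blocks hold a point examined by $T'$. If some pruned cell marks two axes, then $C$ meets one of $O(\kappa)$ flats that fix two axes. By Lemma 3, each such flat meets at most $(h+1)M^h$ blocks. We may therefore assume that neither case applies to $C$.

No pruned cell contains $C$, so each pruned cell meeting $C$ marks exactly one axis. Any two of them are separated by a split of $T'$, and both mark the axis of that split. Hence they all mark the same axis $i$.

The two extreme data points of $C$ along $i$ lie in pruned cells. These cells then contain the two facets of $C$ orthogonal to $i$. Let $z$ be the point of $C$ nearest the origin. It lies in $B_q$, so it is on neither facet. It follows that $z_i=0$ and that $0$ is interior to $C_i$.

Take a pruned cell $E$ meeting $C$. Let $p$ be its point nearest the origin, and let $w=|p_i|$. For $t\ne i$ we have $z_t\in E_t$, and so $p_t(z_t-p_t)\ge0$. Therefore

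$$\sum_{t\ne i}(z_t-p_t)^2\le\sum_{t\ne i}(z_t^2-p_t^2)=\|z\|^2-\|p\|^2+w^2<w^2 .$$

Thus $\|z-p\|_\infty\le w$, and $C$ meets one of the $2^D$ cubes of side $w$ with a vertex at $p$. Also $C_i$ is longer than $w$, because it meets $E_i$ and has $0$ in its interior.

By Lemma 4, $C$ and all its ancestor blocks are awkward for this cube. There are at most $D2^D\kappa$ such cubes, and each accounts for at most $\Gamma$ blocks.

*Lower bound in (i).* We may assume $K\ge2$. Use one gadget from Theorem 8 with $r=\lfloor(n/2)^{1/K}\rfloor$, padded as before. Keep the queries $q_{1,a}$. For each $j\ge2$, use a single query $q_j$ with $(u_j,v_j)=(-w,-w)$. Choose $w\in[W/3,W]$ so that $q_j$ is equidistant from $z_j$ and from the hyperplane $u_j+v_j=-\frac12$.

All other gadget points have $u_j+v_j\ge-0.2$, so $z_j$ is the nearest neighbor. The ball of $q_j$ touches the hyperplane at a point independent of $W$. The points exhibited in the proof of (1) for index $j$ lie in a bounded region independent of $W$, and they have $u_j+v_j\le-0.8$. For large $W$ they all lie in the ball. The points exhibited for $j=1$ already lay in their balls. Hence, in every tree, the times of our queries sum to at least $(r^K-1)/3$.

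Each $q_{1,a}$ takes $O(1)$ time in a tree built for it. Each $q_j$ takes $O(r)$ time in the following tree: separate the padding, split at $u_j=a+\frac12$ for $-1\le a<r$, and trim each strip. The optimal times thus sum to $O(r)$. A point mass on one of the queries gives ratio $\Omega(r^{K-1})$.

*Lower bound in (ii).* Use a gadget with $K'=\lfloor D/2\rfloor$ coordinate pairs and no stretched axis, taking $r=\lfloor(n/2)^{1/K'}\rfloor\le m$. As above, the times of its $K'$ queries $q_j$ sum to $\Omega(n)$ in every tree.

Let $q_0$ be the database point with the largest first coordinate. One split isolates it. Let $\mathcal D_j$ put mass $1/(2m)$ on $q_j$ and the rest on $q_0$. Then $\mathrm{OPT}=O(1+r/m)=O(1)$.

With probability at least $\frac12$, the sample consists only of copies of $q_0$. The tree learned from that sample has expected time $\Omega(n)$ on some $q_j$. For this $j$, the ratio is $\Omega(n/m)$.

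*Upper bound in (ii).* Fix $2m$ balls, and fix the positions of a box's $2D$ endpoints relative to the coordinates of their centers. Whether the box meets a given ball is then a quadratic inequality in the endpoints. A family of $2m$ quadratics in $2D$ variables has $O(m^{2D})$ sign patterns [17], so $\Delta=m^{O(D)}$.

The proof of Theorem 7, with a suitable $\lambda=O(\log(m+2)/m)$, now gives $\mathbb E\,\Phi(\hat U)=O(\mathrm{OPT})$. Return $\hat U$ itself, or a single leaf if $\lambda\ge1$. Its leaves hold at most $s$ points, so its expected time is $O(s)\cdot\mathrm{OPT}$. $\square$

## 7 Conclusion

Under the pruning test of [1], the guarantee obtainable from $m$ sample queries is governed by a single exponent, $1-1/\lceil D/2\rceil$. In the plane, under either test, every gain beyond a polylogarithmic factor is available without seeing a query. In three or more dimensions, there are polynomial gains that only knowledge of the queries can provide.

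For the ball test our answer is incomplete. Theorem 9 leaves a gap in even dimensions $D\ge4$ and does not cover all sample sizes, although part (ii) shows that the trade-off differs from Theorem 1. Our constants also grow quickly with $D$, and we have not analyzed the greedy rule of [1, 3]. It would be useful to know whether a learner as cheap as that rule can attain the optimal trade-off.
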